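# The Price of Pooling Calibrated Scores: Grouping, Dimension and Symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

An ensemble of $M$ calibrated classifiers is often reduced to a few numbers by a fixed formula and then recalibrated. We determine how much information this reduction can destroy. The *price* of a continuous summary is the largest ratio, over calibrated ensembles and proper losses, between its grouping term and the mean grouping term of the members. With $K$ classes and $r$ numbers, the smallest price is exactly $M/(M-\lfloor M/(r+1)\rfloor)$ if $K=2$, and exactly $M/\min\{M,\lfloor r/(K-1)\rfloor\}$ if $K\ge3$. Order statistics attain the first value, and discarding members attains the second. If $K\ge3$, $M$ is a power of two and the summary is symmetric, the price is infinite for every $r<M(K-1)$, so no compression is possible. Once $K$ exceeds a constant multiple of $\log M$, a symmetric summary needs $\Omega(MK)$ dimensions even to meet a fixed, sufficiently small additive tolerance.

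## 1 Introduction

A forecasting system that combines several models rarely publishes all their outputs. It publishes a mean, a median or a short vector of statistics. Different users then act on this summary, each with their own costs. The formula is therefore chosen before the loss is known.

Charpentier and Fernandes Machado (2026) split any proper risk into reliability, grouping and irreducible uncertainty. They observe that recalibration repairs the reliability of an aggregated score but cannot restore the information removed by aggregation. Their outlook asks how much grouping is paid when an ensemble is compressed to a single score. We give the exact worst-case answer for continuous formulas, for every ensemble size, number of classes and output dimension. With two classes, a single score costs a factor of at most two. With three or more classes, it costs a factor $M$, and nothing improves on keeping one member.

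### 1.1 Setup and notation

The label $Y$ takes $K\ge2$ values, $\Delta$ is the probability simplex with vertices $e_y$, and $Q=\mathbb P(Y\in\cdot\mid X)$ for features $X$. A loss is a measurable function $\ell(p,y)\in[0,\infty]$, and $L(p,q)=\sum_yq_y\ell(p,y)$. It is *proper* if $\mathcal E_\ell(q):=L(q,q)$ is finite and $d_\ell(p,q):=L(p,q)-\mathcal E_\ell(q)\ge0$ for all $p,q$.

Let $T$ be a function of $X$ and put $Q_T=\mathbb P(Y\in\cdot\mid T)$. The conditional regret

$$\mathbb E[d_\ell(p,Q)\mid T]=L(p,Q_T)-\mathbb E[\mathcal E_\ell(Q)\mid T]\tag{1}$$

is smallest at $p=Q_T$. Hence the *grouping term* of $T$ satisfies

$$\mathrm{Grp}_\ell(T):=\mathbb E[d_\ell(Q_T,Q)]=\min_g\mathbb E[d_\ell(g(T),Q)].\tag{2}$$

It is the excess risk left after the best recalibration $g$.

A *calibrated ensemble* is a law of $(X,Y)$ together with $\Delta$-valued functions $\mathbf S=(S^{(1)},\dots,S^{(M)})$ of $X$ such that $Q_{S^{(m)}}=S^{(m)}$ for each $m$. Its mean grouping term is

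$$\overline{\mathrm{Grp}}_\ell=\frac1M\sum_{m=1}^M\mathrm{Grp}_\ell(S^{(m)})=\frac1M\sum_{m=1}^M\mathbb E[d_\ell(S^{(m)},Q)].$$

A *summary of dimension* $r\ge1$ is a continuous map $A:\Delta^M\to\mathbb R^r$. It is *symmetric* if it is invariant under permutations of the members. A single aggregated score has dimension $K-1$. We write $\|\cdot\|$ for the Euclidean norm and $c$ for positive absolute constants.

### 1.2 Related work

The grouping term appears in Kull and Flach (2015) and Perez-Lebel et al. (2023). Ranjan and Gneiting (2010) showed that nontrivial linear pools of calibrated forecasts are miscalibrated. That defect is removed by recalibration, whereas the one studied here is not.

The closest impossibility result is due to Peng, Garg and Kleinberg (2024). For binary accuracy, they prove that a deterministic rule for combining calibrated forecasts is sometimes worse than every member, unless it essentially always follows the same member. Their statement is qualitative, and their rule is not recalibrated. We allow optimal recalibration and find the exact ratio. Lemma 4.1 adapts their device of adding one auxiliary input per member to enforce calibration.

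Other work uses different benchmarks or gives the aggregator more knowledge. Arieli, Babichenko and Smorodinsky (2018) compare with an omniscient forecaster under the Brier loss. Neyman and Roughgarden (2023) tailor the pool to a known loss so that it does as well as a random member. Guo, Li and Mu (2026) use a known decision problem and the joint law of the forecasts. Our binary upper bound extends the classical factor-two bound for majority votes (see Langford and Shawe-Taylor, 2002).

Topological obstructions to anonymous aggregation are familiar from Chichilnisky (1980). Dym, Lawrence and Siegel (2024) study the impossibility of continuously ordering points in dimension two or more. Wagstaff et al. (2022) and Syed, Nambiar and Siegel (2026) use the Borsuk–Ulam theorem to bound the latent dimension of particular pooling architectures. For an arbitrary continuous symmetric map of too small a dimension, invariance of domain gives two *distinct* sets with the same image. We need, and obtain, two *disjoint* sets.

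### 1.3 Contributions and organization

**Contributions.**

- **The exact price.** Theorem 2.3 gives the optimal worst-case ratio for all $M$, $K$ and $r$.
- **Incompressibility under symmetry.** Theorem 3.1 and Corollary 3.2 give ensembles whose members lose nothing while the summary loses information. For three classes and $M$ a power of two, the least dimension with a finite price is exactly $2M$.
- **Additive guarantees.** Theorem 3.3 determines the dimension a symmetric summary needs for a given tolerance, up to absolute constants in front and in the exponent.

**Organization.** Section 2 treats general summaries and Section 3 symmetric ones. Section 4 states the four lemmas behind the lower bounds. Section 5 discusses the scope of the results. Proofs are in Appendix A.

## 2 The price of pooling

### 2.1 Perfect members, imperfect average

The Brier loss and the log-loss are convex in the prediction. For these losses, (2) and Jensen's inequality bound the grouping term of the average by $\overline{\mathrm{Grp}}_\ell$. Other proper losses behave differently.

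**Example 2.1 (Top-two error).** Let $Y$ be uniform on $\mathbb Z/3$, let $B\sim\mathrm{Bern}(1/3)$ be independent of $Y$, and put $X=(Y,B)$. Define two scores as follows.

| | $S^{(1)}$ | $S^{(2)}$ |
|---|---|---|
| $B=1$ | $\frac13e_Y+\frac23e_{Y+1}$ | $\frac13e_Y+\frac23e_{Y-1}$ |
| $B=0$ | $\frac13e_{Y-1}+\frac23e_Y$ | $\frac13e_{Y+1}+\frac23e_Y$ |

The value $S^{(1)}=\frac13e_y+\frac23e_{y+1}$ occurs together with $Y=y$ with probability $1/9$, and together with $Y=y+1$ with probability $2/9$. So $S^{(1)}$ is calibrated, and likewise $S^{(2)}$.

Let $\ell(p,y)$ be $1$ if $y$ is the least likely label under $p$, with fixed tie-breaking, and $0$ otherwise. This loss is proper, and both members have risk zero. Their average reveals $Y$ when $B=0$, but equals $(\frac13,\frac13,\frac13)$ whenever $B=1$. After optimal recalibration, its risk and its grouping term are both $1/9$.

### 2.2 The best possible ratio

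**Definition 2.2 (Price).** The price $\lambda(A)$ of a summary is the infimum of the numbers $\lambda\ge0$ such that

$$\mathrm{Grp}_\ell(A(\mathbf S))\le\lambda\,\overline{\mathrm{Grp}}_\ell$$

for all calibrated ensembles and all proper losses. It is infinite if there is no such number.

The grouping term is linear in $\ell$, and we may add a small multiple of the Brier loss to any loss. Restricting to strictly proper losses therefore gives the same price.

**Theorem 2.3 (Exact price).** *For all $M,r\ge1$, the minimum of $\lambda(A)$ over summaries of dimension $r$ is*

$$\frac{M}{M-\lfloor M/(r+1)\rfloor}\quad\text{if }K=2,\qquad\qquad\frac{M}{\min\{M,\lfloor r/(K-1)\rfloor\}}\quad\text{if }K\ge3,$$

*with $M/0=\infty$. For $K=2$ it is attained by equally spaced order statistics. For $K\ge3$ it is attained by keeping as many members as fit.*

For fifteen members and a single output score, the optimal price is $15/8$ with two classes and $15$ with three. More generally, a price of at most two requires one number in the binary case and half of the ensemble otherwise.

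## 3 Symmetric summaries

### 3.1 No compression

Means, coordinatewise medians and moments treat all members alike. With two classes this restriction is free, since order statistics are symmetric. With more classes it can make the price infinite.

**Theorem 3.1 (Lower bound under symmetry).** *Let $K\ge3$, let $n\le M$ be a power of two, and let $b$ be the remainder of $M$ modulo $n$. Let $A$ be a symmetric summary of dimension $r<nh$, where either*

*(i) $h=K-1$, or*

*(ii) $K\ge9$ and $h=\lfloor(K-2)/7\rfloor$.*

*Then there are a calibrated ensemble on a finite feature space, a proper loss with values in $[0,1]$, and $G>0$ such that*

$$\mathrm{Grp}_\ell(A(\mathbf S))\ge G,\qquad \mathrm{Grp}_\ell(S^{(m)})=\frac bM\,G\quad\text{for every }m.$$

*Moreover, $G\ge c\,n^{-40}K^{-5}$ in case (i), and $G\ge c\,n^{-7/h}$ in case (ii).*

When $n$ divides $M$, every member attains the Bayes risk and no function of the summary does.

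**Corollary 3.2.** *Let $K\ge3$. If $M$ is even, every continuous symmetric aggregator $\Delta^M\to\Delta$ has infinite price. If $M$ is a power of two, every symmetric summary of dimension less than $M(K-1)$ has infinite price. Conversely, for every $M$ some symmetric summary of dimension $2M(K-1)+1$ has price one, and for $K=3$ dimension $2M$ suffices.*

Thus, for three classes and $M$ a power of two, the best symmetric price drops from infinity at $r=2M-1$ to one at $r=2M$.

### 3.2 Additive guarantees

A large ratio might involve only negligible amounts of information. To address this, let $r^\star(M,K,\varepsilon)$ be the least dimension of a symmetric summary satisfying

$$\mathrm{Grp}_\ell(A(\mathbf S))\le\overline{\mathrm{Grp}}_\ell+\varepsilon$$

for all calibrated ensembles and all proper losses with values in $[0,1]$.

**Theorem 3.3 (Dimension needed for a given tolerance).** *There are absolute constants $c>0$ and $\varepsilon_0\in(0,1)$ such that, for all $K\ge3$, $M\ge1$ and $0<\varepsilon\le\varepsilon_0$,*

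$$cK\min\{M,\varepsilon^{-cK}\}\ \le\ r^\star(M,K,\varepsilon)\ \le\ \min\{2MK,\ (5/\varepsilon)^{K-1}\}.$$

The two upper bounds come from encoding the whole ensemble and from recording a histogram on the simplex. Up to constants in front and in the exponent, one of them is always optimal. In particular, if $K$ is at least a sufficiently large constant multiple of $\log M$, then $r^\star(M,K,\varepsilon_0)=\Theta(MK)$.

## 4 From collisions to information loss

Each lower bound has three steps. We find two vectors of forecasts with the same summary. We build a loss under which they call for different decisions. We then embed them in a calibrated ensemble.

### 4.1 Enforcing calibration

Given a proper loss and $q^+,q^-\in\Delta$, write

$$J=\mathcal E_\ell\Big(\frac{q^++q^-}2\Big)-\frac{\mathcal E_\ell(q^+)+\mathcal E_\ell(q^-)}2.$$

**Lemma 4.1 (Completion).** *Let $\ell$ be a bounded proper loss, let $q^\pm\in\Delta$, and let $\mathbf s^\pm\in\Delta^M$ satisfy $A(\mathbf s^+)=A(\mathbf s^-)$. Suppose that, for some $\eta>0$ and all $m$, the points*

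$$\tilde q_m^\pm=s_m^\pm+\eta(s_m^\pm-q^\pm)$$

*lie in $\Delta$ and satisfy $d_\ell(s_m^\pm,\tilde q_m^\pm)=0$. Put $R_m=\frac12d_\ell(s_m^+,q^+)+\frac12d_\ell(s_m^-,q^-)$.*

*(i) With $\alpha=\eta/(\eta+M)$, some calibrated ensemble has $\mathrm{Grp}_\ell(A(\mathbf S))\ge\alpha J$ and $\mathrm{Grp}_\ell(S^{(m)})=\alpha R_m$ for every $m$.*

*(ii) If $A$ is symmetric and $\alpha=\eta/(\eta+1)$, some calibrated ensemble has $\mathrm{Grp}_\ell(A(\mathbf S))\ge\alpha J$ and $\mathrm{Grp}_\ell(S^{(m)})=\frac\alpha M\sum_iR_i$ for every $m$.*

*Both feature spaces are finite.*

### 4.2 Building the loss

Let $K\ge3$ and $D=K-2$. On $\mathbb R^D$, write $\langle u,w\rangle=D^{-1}\sum_ju_jw_j$ and $|u|^2=\langle u,u\rangle=\|u\|^2/D$. We identify a point $p$ of the affine hull of $\Delta$ with its coordinates

$$x=4p_{D+1}-1,\qquad w_j=8Dp_j-2\quad(1\le j\le D).\tag{3}$$

In these coordinates, $\Delta$ contains the box $[-1,1]\times[-2,2]^D$.

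**Definition 4.2 (Fan).** Let $\gamma,\kappa\in(0,1]$. A $(\gamma,\kappa)$-*fan* consists of $v\in[-1,1]^D$ and nonempty finite sets $U^+,U^-\subset[-1,1]^D$ such that

$$|u|^2\le\gamma\quad(u\in U^+\cup U^-),\qquad |u-u'|^2\ge\kappa\gamma\quad(u\in U^+,\ u'\in U^-).$$

Put $q^\pm=\pm(1,v)$. For a sign $\sigma$ and $u\in U^\sigma$, put $p_u(t)=tq^\sigma+(1-t)(0,u)$. The points $p_u(t)$ with $u\in U^\sigma$ and $|t|\le\kappa/8$ are said to lie *on side* $\sigma$.

The next lemma gives a decision problem with one action for each segment $p_u$, optimal all along that segment.

**Lemma 4.3 (Loss of a fan).** *Every $(\gamma,\kappa)$-fan admits a proper loss with values in $[0,1]$ and $J\ge\gamma/70$ such that the following hold for $s=p_u(t)$ with $u\in U^\sigma$ and $|t|\le\kappa/8$.*

*(a) For all $t'\in[-\kappa/4,1]$, we have $p_u(t')\in\Delta$ and $d_\ell(s,p_u(t'))=0$. In particular, $d_\ell(s,q^\sigma)=0$.*

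*(b) The point $s$ is interior to $\Delta$, and $d_\ell(s,q)=0$ for all $q$ near $s$.*

*(c) $d_\ell(s,q^{-\sigma})=2(\gamma+|u|^2)/70$.*

Any two separated finite sets, however they interleave, become the two sides of a fan after shrinking. This step needs at least three classes.

**Lemma 4.4 (Shrinking).** *Let $\Xi^+,\Xi^-$ be nonempty sets of at most $N$ points each in the Euclidean unit ball of $\mathbb R^{K-1}$, at distance at least $\delta\in(0,1]$ from each other. Suppose*

$$0<\rho\le\rho_0(N,\delta):=\Big(\frac{\delta^2}{800N^4K}\Big)^2.$$

*Then there is a fan with $\gamma=\rho^{3/2}$ and $\kappa=8\rho$ such that $\rho\,\Xi^\sigma$ lies on side $\sigma$ for both signs, and $|u|^2\le9\sqrt\rho\,\gamma$ for all $u\in U^+\cup U^-$. If $0\in\Xi^+$, then $0\in U^+$.*

### 4.3 Finding disjoint collisions

Let $\mathbb B\subset\mathbb R^2$ be the closed unit disc.

**Lemma 4.5 (Coincidence).** *Let $n=2^a$, $h\ge1$ and $r<nh$. Let $F:(\mathbb B\times\mathbb S^{h-1})^n\to\mathbb R^r$ be continuous and invariant under permutations of the $n$ factors. Then there are $z_1,\dots,z_n\in\mathbb B$ at pairwise distance at least $3^{-a}$, and $\nu_1,\dots,\nu_n\in\mathbb S^{h-1}$, such that*

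$$F\big((z_i,\nu_i)_{i\le n}\big)=F\big((z_i,-\nu_i)_{i\le n}\big).$$

For $h\ge2$, apply this to the points $z_i\pm3^{-a-1}\nu_i$. It shows that every continuous symmetric map from $n=2^a$ points of $\mathbb R^h$ into fewer than $nh$ dimensions takes the same value on two disjoint sets. On the line this conclusion fails for $n\ge2$, as the minimum shows.

The proof uses the nested rotating pairs familiar from the mod 2 homology of braid groups (Fuchs, 1970). Gromov (2003) uses related binary-tree symmetries. The final parity argument is standard (see Musin, 2012).

## 5 Discussion and conclusion

**Implications for practice.** For binary outcomes, a few quantiles of the ensemble serve every downstream loss, after recalibration, nearly as well as the average member. Multiclass outcomes have no comparable summary. A symmetric formula meant for unknown costs may have to retain as many numbers as the ensemble itself.

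**Limitations.** Our bounds concern continuous deterministic summaries fixed before the loss and the data distribution. They do not apply to stacking learned from labels or to choosing a member at random. For losses convex in the prediction, the average is already as good as the mean member. The constants in Theorems 3.1 and 3.3 are small, and we have not optimized them or the exponents.

**Outlook.** We have not determined the optimal symmetric price for general $M$. Theorem 3.1 bounds it below by $M/b$, which is finite when $b>0$. For $K\ge4$ and $M$ a power of two, a factor of about two separates the dimensions in Corollary 3.2.

**Conclusion.** The worst-case grouping cost of continuous pooling has a closed form. Order statistics keep it at most two for binary outcomes. From three classes on, the best guarantee comes from discarding members.

## Appendix A. Proofs

The lemmas are proved in A.5–A.8, independently of the theorems.

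### A.1 Proof of Theorem 2.3

Every summary has price at least one. Indeed, take $Q$ nonconstant, let all members report the marginal law of $Y$, and use the Brier loss. Then $\mathrm{Grp}_\ell(A(\mathbf S))=\overline{\mathrm{Grp}}_\ell>0$.

**Upper bound for $K=2$.** Identify $\Delta$ with $[0,1]$. The map $p\mapsto d_\ell(p,q)$ is nondecreasing on $[q,1]$. To see this, let $q\le p<p'$. The affine function $L(p',\cdot)-L(p,\cdot)$ is nonnegative at $p$ and nonpositive at $p'$, so it is nonnegative at $q$. An infinite loss can occur only if $p=0$, in which case $q=p$, or if $p'=1$ and $L(p',q)=\infty$. The claim is immediate in both cases. By symmetry, the map is nonincreasing on $[0,q]$.

Put $k=\lfloor M/(r+1)\rfloor<M$, and let $S_{(1)}\le\dots\le S_{(M)}$ be the sorted forecasts. Let $A$ record those whose rank is a multiple of $k+1$. There are at most $r$ of them because $M<(r+1)(k+1)$. For $1\le j\le M-k$, let $i(j)$ be the least multiple of $k+1$ that is at least $j$. Then $j\le i(j)\le j+k\le M$.

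Write $a_i=d_\ell(S_{(i)},Q)$ and fix $t\ge0$. By the monotonicity above, $\{i:a_i>t\}$ is the disjoint union of an initial segment of $\{1,\dots,M\}$, of length $m_1$, and a final segment, of length $m_2$. If $i(j)\le m_1$, then $j\le m_1$. If $i(j)>M-m_2$, then $j>M-k-m_2$. So at most $m_1+m_2$ indices $j$ have $a_{i(j)}>t$. Integrating over $t$ gives

$$\sum_{j=1}^{M-k}a_{i(j)}\le\sum_{i=1}^Ma_i.$$

Each $S_{(i(j))}$ is a function of $A(\mathbf S)$. Taking expectations and using (2) gives $(M-k)\,\mathrm{Grp}_\ell(A(\mathbf S))\le M\,\overline{\mathrm{Grp}}_\ell$.

**Lower bound for $K=2$.** Let $A$ be any summary of dimension $r$. We may assume $k\ge1$. Choose disjoint open intervals $I_0,\dots,I_r$ in $(1/3,2/3)$ and $r+1$ disjoint groups of $k$ members. For $t\in\prod_iI_i$, let group $i$ report $t_i$ and let the remaining members report $1/3$.

Composing with $A$ gives a continuous map from an open subset of $\mathbb R^{r+1}$ to $\mathbb R^r$. By the Borsuk–Ulam theorem it is not injective. So there are parameters $t^\pm$ whose forecast vectors $\mathbf s^\pm$ have the same summary, with $t_i^-<t_i^+$ for some $i$.

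Choose $\tau\in(t_i^-,t_i^+)$, put $q^\pm=\tau\pm1/4$, and take

$$\ell(p,y)=\tau\,\mathbf 1\{y=0,\ p>\tau\}+(1-\tau)\,\mathbf 1\{y=1,\ p\le\tau\}.$$

Then $d_\ell(p,q)$ equals $|q-\tau|$ if $p$ and $q$ lie on opposite sides of $\tau$, and zero otherwise. Also $J=1/8$.

All forecasts are interior and differ from $\tau$, so Lemma 4.1(i) applies for small $\eta$. The members of group $i$ have $R_m=0$. Every other member lies on the same side of $\tau$ in both vectors and has $R_m=1/8$. Hence $\lambda(A)\ge M/(M-k)$.

**Upper bound for $K\ge3$.** Now put $k=\min\{M,\lfloor r/(K-1)\rfloor\}$. If $k\ge1$, let $A$ record the first $k$ members. By (2),

$$\mathrm{Grp}_\ell(A(\mathbf S))\le\min_{m\le k}\mathrm{Grp}_\ell(S^{(m)})\le\frac Mk\,\overline{\mathrm{Grp}}_\ell.$$

**Lower bound for $K\ge3$.** We may assume $k<M$, so that $r<(k+1)(K-1)$. Choose $\vartheta\in(0,1)$ and points $o_1,\dots,o_M\in\mathbb R^{K-1}$ such that the closed balls of radius $\vartheta$ around them lie in the unit ball and are at pairwise distance at least $\vartheta$.

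The $\mathbb R^{K-1}$-valued polynomials of degree at most $k$ in one variable form a space of dimension $(k+1)(K-1)>r$. Let $\Sigma$ be a sphere centered at zero in this space, so small that $\|P(m)\|\le\vartheta$ for all $P\in\Sigma$ and $1\le m\le M$.

Each $P\in\Sigma$ has at most $k$ zeros. Thus the $(k+1)$-st smallest of $\|P(1)\|,\dots,\|P(M)\|$ is a positive continuous function on $\Sigma$. Let $\delta\in(0,\vartheta]$ be a lower bound for it.

Fix $0<\rho\le\rho_0(2M,\delta)$. In the coordinates (3), define $\mathbf s(P)\in\Delta^M$ by $s_m(P)=\rho(o_m+P(m))$. The Borsuk–Ulam theorem gives $P\in\Sigma$ such that $\mathbf s^\pm=\mathbf s(\pm P)$ have the same summary.

Let $I=\{m:\|P(m)\|\ge\delta\}$, which has at least $M-k\ge1$ elements. Put

$$\Xi^-=\{o_m-P(m):m\in I\},\qquad \Xi^+=\{o_m+P(m):m\le M\}\cup\{o_m-P(m):m\notin I\}.$$

These sets are at distance at least $\delta$. Take the fan of Lemma 4.4 and its loss from Lemma 4.3.

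By Lemma 4.3(b), Lemma 4.1(i) applies for small $\eta$. For $m\in I$, part (a) gives $R_m=0$. For $m\notin I$, both $s_m^+$ and $s_m^-$ lie on side $+$, so parts (a) and (c) give $R_m\le(1+9\sqrt\rho)\gamma/70$. Therefore

$$\mathrm{Grp}_\ell(A(\mathbf S))\ge\frac{\alpha\gamma}{70},\qquad \overline{\mathrm{Grp}}_\ell\le\frac kM(1+9\sqrt\rho)\frac{\alpha\gamma}{70}.$$

If $k=0$, the price is infinite. Otherwise, letting $\rho\to0$ gives $\lambda(A)\ge M/k$. ∎

### A.2 Proof of Theorem 3.1

Write $n=2^a$. In each case we construct numbers $\gamma,\kappa$ and a continuous map $\psi:\mathbb B\times\mathbb S^{h-1}\to\Delta$ with the following property.

> $(\ast)$ For any $z_1,\dots,z_n\in\mathbb B$ at pairwise distance at least $3^{-a}$ and any $\nu_1,\dots,\nu_n\in\mathbb S^{h-1}$, some $(\gamma,\kappa)$-fan with $0\in U^+$ has every $\psi(z_i,\nu_i)$ on side $+$ and every $\psi(z_i,-\nu_i)$ on side $-$.

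**Property $(\ast)$ suffices.** Given $(z_i,\nu_i)_{i\le n}$, form the vector consisting of $\lfloor M/n\rfloor$ copies of each $\psi(z_i,\nu_i)$ and $b$ copies of the origin of the coordinates (3). Let $F$ be its summary. Then $F$ is continuous and permutation invariant. Lemma 4.5 gives vectors $\mathbf s^\pm$, built from $(z_i,\pm\nu_i)$, with $A(\mathbf s^+)=A(\mathbf s^-)$.

Take the fan from $(\ast)$, its loss from Lemma 4.3, and $\eta=\kappa/9$. If $s_m^\sigma=p_u(t)$ lies on side $\sigma$, then

$$\tilde q_m^\sigma=p_u\big(t-\eta(1-t)\big),\qquad t-\eta(1-t)\ge-\frac\kappa8-\frac\kappa9\cdot\frac98=-\frac\kappa4.$$

The only remaining forecasts are the copies of the origin $p_0(0)$ in $\mathbf s^-$. For these, $\tilde q_m^-=\eta q^+=p_0(\eta)$. In all cases, Lemma 4.3(a) verifies the hypothesis of Lemma 4.1.

We have $R_m=\gamma/70$ for the $b$ copies of the origin and $R_m=0$ for the other members. Lemma 4.1(ii) gives the conclusion with

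$$G=\frac{\kappa}{9+\kappa}\cdot\frac\gamma{70}\ge\frac{\kappa\gamma}{700}.$$

**Case (i).** Here $h=K-1\ge2$, so we may view $\mathbb B$ as a subset of $\mathbb R^h$. Fix $o\in\mathbb R^h$ of norm $1/2$ and put

$$\xi(z,\nu)=o+\tfrac14\big(z+3^{-a-1}\nu\big).$$

Then $1/6\le\|\xi\|\le5/6$. For $z_i$ as in $(\ast)$, the sets

$$\Xi^+=\{\xi(z_i,\nu_i):i\le n\}\cup\{0\},\qquad\Xi^-=\{\xi(z_i,-\nu_i):i\le n\}$$

are at distance at least $\delta=3^{-a}/12$. With $\rho=\rho_0(n+1,\delta)$ and $\psi=\rho\xi$, Lemma 4.4 gives $(\ast)$. Since $\delta^2\ge n^{-4}/144$, we have $\kappa\gamma=8\rho^{5/2}\ge c\,n^{-40}K^{-5}$.

**Case (ii).** Here $7h\le D\le13h$. We encode $\nu$ and $z$ in separate coordinates.

For $\nu\in\mathbb S^{h-1}$, evaluate the polynomial of degree less than $h$ with coefficient vector $\nu$ at $1,\dots,2h$. At most $h-1$ of the values vanish. By compactness, the $h$-th largest absolute value is bounded away from zero. Multiply the values by a large constant and clip them to $[-1,1]$. This gives an odd continuous map $\Psi:\mathbb S^{h-1}\to[-1,1]^{2h}$ with $\|\Psi(\nu)\|^2\ge h$.

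Put $N=25\cdot9^a$ and $R^2=(h/5)N^{-2/h}$. A ball of radius $R$ in $\mathbb R^h$ has volume at most $(2\pi eR^2/h)^{h/2}<2^h/N$. A greedy choice therefore gives $N$ points of $[-1,1]^h$ at pairwise distance at least $R$.

We now use the shifted grids of classical dimension theory. Let $\theta=3^{-a}/6$. For $k=0,\dots,4$, let $E_k$ be the set of points of the plane with neither coordinate in $\theta\,(5\mathbb Z+(k,k+1))$. It is a union of disjoint closed squares of side $4\theta$, each of diameter less than $3^{-a}$. At most $(2/(5\theta)+2)^2\le N$ of these squares meet $\mathbb B$. Send them to distinct points among the $N$ just chosen. Tietze's theorem extends this assignment to a continuous map $\Phi_k:\mathbb B\to[-1,1]^h$.

Two points $z,z'\in\mathbb B$ have four coordinates in total, and each coordinate excludes at most one value of $k$. So both points belong to some $E_k$. If $\|z-z'\|\ge3^{-a}$, they lie in different squares, and $\|\Phi_k(z)-\Phi_k(z')\|\ge R$.

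Define

$$u(z,\nu)=\big(\Phi_0(z),\dots,\Phi_4(z),\Psi(\nu),0,\dots,0\big)\in[-1,1]^D,\qquad\psi(z,\nu)=(0,u(z,\nu)).$$

Take $v=0$, $U^+=\{u(z_i,\nu_i):i\le n\}\cup\{0\}$ and $U^-=\{u(z_i,-\nu_i):i\le n\}$. These sets are at Euclidean distance at least $R$. For different indices this follows from the maps $\Phi_k$. For equal indices, and for the origin, it follows from $\Psi$ and $h\ge R^2$.

Thus $(\ast)$ holds with $\gamma=1$ and

$$\kappa=\frac{R^2}{13h}=\frac{N^{-2/h}}{65}\ge\frac{(625\,n^7)^{-1/h}}{65}\ge c\,n^{-7/h}.\qquad∎$$

### A.3 Proof of Corollary 3.2

The negative statements are Theorem 3.1(i) with $n=2$ and with $n=M$. In both cases $b=0$.

Suppose a symmetric summary separates distinct multisets of forecasts. By compactness, it is a homeomorphism from the space of multisets onto its image. The lexicographically sorted forecasts $S_{(1)},\dots,S_{(M)}$ are then measurable functions of $A(\mathbf S)$. By (2),

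$$\mathrm{Grp}_\ell(A(\mathbf S))\le\frac1M\sum_j\mathbb E[d_\ell(S_{(j)},Q)]=\overline{\mathrm{Grp}}_\ell,$$

so the price is one.

Dym and Gortler (2022) prove that multisets of $M$ points in $\mathbb R^{K-1}$ are separated by $2M(K-1)+1$ continuous permutation-invariant real functions. For $K=3$, view $\Delta$ as a subset of $\mathbb C$. The $M$ complex elementary symmetric polynomials determine the multiset and use $2M$ real dimensions. ∎

### A.4 Proof of Theorem 3.3

**Lower bound.** Take $h=K-1$ if $K\le8$, and $h=\lfloor(K-2)/7\rfloor$ otherwise. Then $h\ge K/15$. In both cases, the number $G$ in Theorem 3.1 is at least $c_1n^{-320/K}$ for an absolute constant $c_1\in(0,1)$.

Put $\varepsilon_0=(c_1/2)^2$. Let $n$ be the largest power of two not exceeding $\min\{M,\varepsilon^{-K/640}\}$. Since $n\le M$, the remainder satisfies $b<M/2$. For any symmetric summary of dimension less than $nh$, Theorem 3.1 gives an instance with

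$$\mathrm{Grp}_\ell(A(\mathbf S))-\overline{\mathrm{Grp}}_\ell>\frac G2\ge\frac{c_1}2\sqrt\varepsilon\ge\varepsilon.$$

Hence $r^\star\ge nh\ge\frac K{30}\min\{M,\varepsilon^{-K/640}\}$.

**Upper bound.** Corollary 3.2 gives $r^\star\le2M(K-1)+1\le2MK$.

For the other bound, take a maximal set of points $p^{(i)}\in\Delta$ at pairwise $\ell_1$ distance at least $\varepsilon$. A volume comparison bounds its size by $(1+4/\varepsilon)^{K-1}\le(5/\varepsilon)^{K-1}$. The open balls of radius $\varepsilon$ around these points cover $\Delta$. Let $(\varphi_i)$ be a continuous partition of unity subordinate to this cover, and set

$$A_i(\mathbf s)=\frac1M\sum_m\varphi_i(s_m).$$

The $A_i$ are nonnegative and sum to one. So (1) gives

$$\mathrm{Grp}_\ell(A(\mathbf S))\le\mathbb E\sum_iA_i(\mathbf S)\,d_\ell(p^{(i)},Q).$$

Since $\mathbb E[Q\mid S^{(m)}]=S^{(m)}$, the right-hand side equals

$$\overline{\mathrm{Grp}}_\ell+\frac1M\sum_m\mathbb E\sum_i\varphi_i(S^{(m)})\,d_\ell(p^{(i)},S^{(m)}).$$

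The last term is at most $\varepsilon$, because a proper loss with values in $[0,1]$ satisfies

$$d_\ell(p,s)\le d_\ell(p,s)+d_\ell(s,p)=\sum_y\big(\ell(p,y)-\ell(s,y)\big)(s_y-p_y)\le\|s-p\|_1.\qquad∎$$

### A.5 Proof of Lemma 4.1

Note that $s_m^\sigma=(\eta q^\sigma+\tilde q_m^\sigma)/(1+\eta)$. Also, by the tower property, a score is calibrated if it equals the conditional mean of $Q$ on each cell of a partition of the feature space.

(i) Let $X=(\sigma,j)$ with independent coordinates. The sign $\sigma$ is uniform, $\mathbb P(j=0)=\alpha$, and $\mathbb P(j=m)=1/(\eta+M)$ for $1\le m\le M$.

- At $(\sigma,0)$, set $Q=q^\sigma$ and $\mathbf S=\mathbf s^\sigma$.
- At $(\sigma,m)$, set $Q=\tilde q_m^\sigma$. Member $m$ reports $s_m^\sigma$ and all other members report $Q$.

Member $m$ is the conditional mean of $Q$ for the partition whose only non-singleton cells are the two sets $\{(\sigma,0),(\sigma,m)\}$. It is therefore calibrated. Its regret vanishes outside $\{j=0\}$, so its grouping term is $\alpha R_m$.

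The summary is constant on $\{j=0\}$. Any recalibration predicts a single point $p$ there, so its expected regret is at least

$$\frac\alpha2\big(d_\ell(p,q^+)+d_\ell(p,q^-)\big)\ge\alpha J.$$

(ii) Let $X=(\sigma,j,B)$ with independent coordinates, where $\sigma$ is uniform, $j$ is uniform on $\mathbb Z/M$ and $B\sim\mathrm{Bern}(\alpha)$. Read member indices modulo $M$.

- If $B=1$, set $Q=q^\sigma$ and let member $m$ report $s_{m+j}^\sigma$.
- If $B=0$, set $Q=\tilde q_j^\sigma$ and let all members report $s_j^\sigma$.

On the cell $\{(\sigma,i-m,1),(\sigma,i,0)\}$, member $m$ reports $s_i^\sigma$, which is the conditional mean of $Q$. So it is calibrated, and its grouping term is $\frac\alpha M\sum_iR_i$. By symmetry of $A$, the summary is constant on $\{B=1\}$. The bound $\alpha J$ follows as in (i). ∎

### A.6 Proof of Lemma 4.3

The sets $U^+$ and $U^-$ are disjoint. For $u\in U^\sigma$, define the affine function

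$$f_u(x,w)=(1-\sigma x)(\gamma+|u|^2)-2\langle u,w-xv\rangle.$$

At a vertex of $\Delta$, (3) gives $|x|\le3$ and $|\langle u,w\rangle|\le10$. Hence $|f_u(e_y)|\le8+20+6=34$.

For $p\in\Delta$, let $u(p)$ minimize $f_u(p)$ over $U^+\cup U^-$, with fixed tie-breaking. Put

$$\ell(p,y)=\frac{35+f_{u(p)}(e_y)}{70}\in[0,1].$$

Then $d_\ell(p,q)=\big(f_{u(p)}(q)-\min_uf_u(q)\big)/70$, so the loss is proper.

For $u\in U^\sigma$, direct substitution gives

$$f_u(q^\sigma)=0,\qquad f_u(q^{-\sigma})=2(\gamma+|u|^2),\qquad f_u(0,w)=\gamma-|w|^2+|u-w|^2.\tag{4}$$

So $\min_uf_u$ vanishes at $q^\pm$ and is at least $\gamma$ at their midpoint $(0,0)$. This proves $J\ge\gamma/70$.

Fix $u\in U^\sigma$ and $u'\ne u$. By (4),

$$(f_{u'}-f_u)(p_u(t))=\begin{cases}(1-t)|u-u'|^2,&u'\in U^\sigma,\\(1-t)|u-u'|^2+2t(\gamma+|u'|^2),&u'\in U^{-\sigma}.\end{cases}$$

Both expressions are positive for $0\le t<1$. For $-\kappa/4\le t<0$, the first is positive and the second exceeds $\kappa\gamma-4|t|\gamma\ge0$. Thus $u$ is the unique minimizer at $p_u(t)$ for $-\kappa/4\le t<1$, and it remains a minimizer at $t=1$.

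For $t\in[-\kappa/4,1]$, the point $p_u(t)$ has $x=\sigma t$ and $|w_j|\le3/2$. It therefore lies in $\Delta$, and in the interior of $\Delta$ if $t<1$. This gives (a). Part (b) follows from uniqueness of the minimizer at $s$ and continuity. Part (c) follows from (4). ∎

### A.7 Proof of Lemma 4.4

Write points of $\mathbb R^{K-1}$ as $\xi=(\xi_0,\xi')\in\mathbb R\times\mathbb R^D$, and put $\beta=\delta/(5N^2)$. Consider the $N^2+1$ candidates $v=(j/N^2,0,\dots,0)$ with $0\le j\le N^2$.

Let $\zeta$ be the difference of a point of $\Xi^+$ and a point of $\Xi^-$. At most one candidate satisfies $\|\zeta'-\zeta_0v\|<\beta$. Indeed, two such candidates would give $|\zeta_0|<2\beta N^2=2\delta/5$. Then $\|\zeta'\|<3\delta/5$, contradicting $\|\zeta\|\ge\delta$.

There are at most $N^2$ such differences. So some candidate $v$ satisfies $\|\zeta'-\zeta_0v\|\ge\beta$ for all of them. For $\xi\in\Xi^\sigma$, put

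$$t=\sigma\rho\xi_0,\qquad u=\frac{\rho(\xi'-\xi_0v)}{1-t},$$

and let $U^\sigma$ be the set of these vectors $u$. Then $\rho\xi=p_u(t)$ and $|t|\le\rho=\kappa/8$. The point $\xi=0$ gives $u=0$.

The hypothesis on $\rho$ reads $\sqrt\rho\le\beta^2/(32K)$. In particular, $\rho\le\beta/12$ and $9\sqrt\rho\le1$. We have $\|u\|\le3\rho\le1$, so

$$|u|^2\le9\rho^2=9\sqrt\rho\,\gamma\le\gamma.$$

Also $\|u-\rho(\xi'-\xi_0v)\|=|t|\,\|u\|\le3\rho^2$. For $u\in U^+$ and $u'\in U^-$, this gives $\|u-u'\|\ge\rho\beta-6\rho^2\ge\rho\beta/2$. Hence

$$|u-u'|^2\ge\frac{\rho^2\beta^2}{4D}\ge8\rho^{5/2}=\kappa\gamma.\qquad∎$$

### A.8 Proof of Lemma 4.5

**Step 1: a parameter manifold.** Let $W_0=\mathbb S^{h-1}$ with the antipodal involution. Given $W_a$, define the mapping torus

$$W_{a+1}=\big(W_a\times W_a\times[0,1]\big)\big/\big((\omega,\omega',1)\sim(\omega',\omega,0)\big),$$

with involution $-[\omega,\omega',t]=[-\omega,-\omega',t]$. By induction, $W_a$ is a closed smooth manifold of dimension $D_a=2^ah-1$, and its involution is smooth and free.

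**Step 2: an odd map with one pair of zeros.** We claim that there is a continuous odd map $\phi_a:W_a\to\mathbb R^{D_a}$ that has exactly two zeros and is a local diffeomorphism near each. For $a=0$, project onto the first $h-1$ coordinates.

Suppose $\phi_a$ has zeros $\pm\omega_0$. Choose a continuous odd function $\chi:W_a\to\mathbb R$ equal to $1$ near $\omega_0$. Put $\iota=(-1)^{D_a}$ and

$$H(\omega,\omega',t)=\big(\phi_a(\omega),\ \phi_a(\omega'),\ (1-t)\chi(\omega)+\iota t\chi(\omega')\big).$$

The orthogonal map $\Gamma(y,y',s)=(y',y,\iota s)$ on $\mathbb R^{D_a}\times\mathbb R^{D_a}\times\mathbb R$ has determinant $(-1)^{D_a}\iota=1$. So there is a smooth path $(\Gamma_t)_{t\in[0,1]}$ of rotations from the identity to $\Gamma$. Since $\Gamma H(\omega,\omega',1)=H(\omega',\omega,0)$, the formula

$$\phi_{a+1}[\omega,\omega',t]=\Gamma_tH(\omega,\omega',t)$$

defines a continuous odd map on $W_{a+1}$.

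At a zero, $\omega$ and $\omega'$ belong to $\{\pm\omega_0\}$. The last coordinate of $H$ then forces $t=1/2$ and $\omega'=-\iota\omega$. So there are exactly two zeros.

At each of them, the derivative of $H$ is block diagonal. Its blocks are two invertible derivatives of $\phi_a$ and the scalar $\pm2$. The derivative of $\phi_{a+1}$ is $\Gamma_{1/2}$ times this matrix, so it is invertible. This proves the claim.

**Step 3: every odd map has a zero.** Continuous odd maps $W_a\to\mathbb R^{D_a}$ are the sections of the rank-$D_a$ bundle $(W_a\times\mathbb R^{D_a})/\pm$ over the closed $D_a$-manifold $W_a/\pm$.

We use the standard mod 2 zero count. If a section of such a bundle has finitely many zeros, all nondegenerate, then their number modulo 2 is the top Stiefel–Whitney number of the bundle. That number vanishes if the bundle has a nowhere-zero section. The section given by $\phi_a$ has exactly one zero. Hence every continuous odd map $W_a\to\mathbb R^{D_a}$ has a zero.

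**Step 4: configurations.** Identify the plane with $\mathbb C$. We define a continuous map $\mathcal C_a$ from $W_a$ to unordered $2^a$-tuples in $\mathbb B\times\mathbb S^{h-1}$. Put $\mathcal C_0(\nu)=\{(0,\nu)\}$ and

$$\mathcal C_{a+1}[\omega,\omega',t]=\Big\{\Big(\frac{z+2e^{i\pi t}}3,\nu\Big):(z,\nu)\in\mathcal C_a(\omega)\Big\}\cup\Big\{\Big(\frac{z-2e^{i\pi t}}3,\nu\Big):(z,\nu)\in\mathcal C_a(\omega')\Big\}.$$

The two halves exchange positions as $t$ goes from $0$ to $1$, so this respects the identification in Step 1.

Distances within each half shrink by a factor of three, and the two halves are at distance at least $2/3$. By induction, the planar points of $\mathcal C_a(\omega)$ are at pairwise distance at least $3^{-a}$. Also by induction, $\mathcal C_a(-\omega)$ has the same planar points, with every unit vector reversed.

Since $F$ is permutation invariant, the map $\omega\mapsto F(\mathcal C_a(\omega))-F(\mathcal C_a(-\omega))$ is well defined, continuous and odd. It takes values in $\mathbb R^r\subset\mathbb R^{D_a}$. By Step 3 it has a zero, which gives the required configuration. ∎
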